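\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\RT}{\mathit{RT}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pnorm}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Mesh- and Parameter-Robust Multigrid\\ with Arbitrary Grad-Div Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

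\begin{abstract}
Spatially varying grad-div weights occur in elasticity with almost
incompressible components, in augmented-Lagrangian methods, and in weighted
$H(\mathrm{div})$ problems. This paper proves that a geometric W-cycle of linear
cost converges at a rate independent of both the mesh size and the weight. The
weight may be any nonnegative bounded measurable function: its contrast, its
geometry, and its position relative to the meshes do not enter the bound. The
result covers Scott--Vogelius and Raviart--Thomas elements in two and three
dimensions, needs one smoothing step and no elliptic regularity, and is uniform
in the constant viscosity and mass coefficients. The coarse spaces have the
usual dimensions and are computed by cellwise energy minimization, without
eigenvalue problems. Their dependence on the weight is essential. An additive
method with fixed correction spaces is robust for $m$ regional weights only if
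its local matrices have at least $m(m-1)/2$ entries in total.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The operator
\begin{equation}
 u\longmapsto\alpha u-\dv\bigl(2\nu\varepsilon(u)\bigr)-\nabla(\tau\dv u)
 \label{eq:pde}
\end{equation}
is the velocity block of an augmented-Lagrangian method for unsteady Stokes
flow. It reduces to the Lam\'e operator when $\alpha=0$ and to a weighted
$H(\mathrm{div})$ operator when $\nu=0$. For a constant weight $\tau$, multigrid
can be made robust by choosing relaxation and transfer that respect the
divergence-free fields~\cite{schoberl,afw,fmsw}.

A variable weight creates many more nearly singular directions.
Bhattacharjee~\cite{bha} showed that, on a fixed mesh, an exact additive method
is robust for $m$ independent weights if and only if its correction spaces
decompose all $2^m-1$ joint kernels. In the computations of that paper a W-cycle
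performs well for two regions, but the standard patches fail the kernel test for
three. Uniformity under refinement, multilevel cycles, and general partitions
are left open there. We treat these questions together in their strongest form,
in which the weight is an arbitrary function.

The difficulty is visible when $\tau$ is large except on two small sets. A field
with a source in one set and a sink in the other escapes the large penalty,
however far apart the sets are. There are quadratically many such pairs, and no
small fixed family of subspaces can anticipate all of them. On the other hand,
the compressible parts of one coarse cell can exchange volume through fields
supported in that cell. A coarse level therefore needs to know only the net flux
out of each cell and the least energy needed to produce it.

\paragraph{Contributions} We prove the following.
\begin{enumerate}
 \item For Scott--Vogelius elements on barycentric refinements in two and three
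 dimensions, a W-cycle of linear cost contracts uniformly in the number of
 levels, in $\alpha$ and $\nu$, and over all $0\le\tau\in L^\infty(\Omega)$
 (Theorem~\ref{thm:main}).
 \item The same bound holds for Raviart--Thomas elements, where $\tau$ is the
 coefficient of the leading-order term (Corollary~\ref{cor:rt}).
 \item If the correction spaces do not depend on the weights, robustness for $m$
 regions forces the sum of their squared dimensions to be at least $m(m-1)/2$
 (Theorem~\ref{thm:fixed}). This explains the three-region failure
 in~\cite{bha}.
\end{enumerate}

The proof of the first result assigns to each cell an effective resistance,
computed on the refinement tree by the series and parallel laws.
\Cref{sec:energy} bounds the energy of coarse fields by these resistances.
\Cref{sec:flows} shows that the divergence of any fine field can be moved, level
by level, to nearby cells of least resistance. \Cref{sec:proof} combines the two
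estimates. The resistances appear only in the analysis.

\section{Related work}\label{sec:related}

For constant $\tau$, Sch\"oberl introduced the combination of patch relaxation
with a prolongation corrected inside each coarse cell, and proved uniform
W-cycle and variable V-cycle bounds~\cite{schoberl}. Our transfer is the
energy-minimizing form of his. Farrell, Mitchell, Scott, and Wechsung adapted
both components to barycentric refinements~\cite{fmsw}. Other constant-weight
results include~\cite{afw,lwxz,lwc}. More recently, Lee and Park analyzed
multigrid for a sum of two singular operators with one scalar
parameter~\cite{leepark}, and Fu and Zhong proved a two-grid bound for constant
Lam\'e coefficients on each fixed pair of grids~\cite{fuzhong}. Shih, Stadler,
and Wechsung test a spatially weighted augmentation, but restrict their
multigrid analysis to the unweighted one~\cite{ssw}.

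Contrast-independent estimates usually constrain the coefficient. It is taken to
be constant on subdomains~\cite{wtw,dw}, to be quasi-monotone~\cite{dsw}, or to
have almost incompressible inclusions separated from the subdomain interfaces by
a compressible layer~\cite{gkr}. Spectral coarse spaces avoid such hypotheses,
but their dimension depends on the coefficient~\cite{geneo,ksw}. The weighted
$H(\mathrm{div})$ problem of~\cite{kraus} is a different one, with the rough
coefficient in the mass term. We know of no earlier multigrid bound for
\eqref{eq:pde} that is uniform over all weights and uses coarse spaces of
prescribed dimension.

Several of our tools have classical origins. Stabilization by repeated coarse
visits goes back to~\cite{av}. Resistances on trees are treated
in~\cite{lyonsperes}, and Lemma~\ref{lem:capacity} is modeled on the comparison
of dyadic and continuous capacities by Hedberg and Wolff~\cite{hw}.
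Lemma~\ref{lem:face} is the interpolation estimate of Wohlmuth, Toselli, and
Widlund~\cite{wtw}. We prove each of these in the form needed.

\section{The operator family and the cycle}\label{sec:notation}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz
polytope. We write $\norm\cdot$ for the $L^2(\Omega)$ norm and $\norm\cdot_D$ for
the $L^2(D)$ norm. A face is a simplex of dimension $d-1$.

\paragraph{Meshes}
Let $\T_0,\ldots,\T_L$ be conforming simplicial meshes obtained by regular
refinement. Each cell has $2^d$ children of equal volume; for $d=3$, the central
octahedron is cut along one diagonal. Put $h_\ell=2^{-\ell}h_0$. We assume that
each cell of $\T_\ell$ has diameter at most $h_\ell$ and contains a ball of
radius $\varrho h_\ell$. Bey's choice of diagonals ensures this with $\varrho$
independent of $L$~\cite{bey}. The star $\omega_z$ of a vertex $z$ is the union
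of the closed cells containing $z$. Boundary vertices are included. The cells of
a star are connected through their faces.

\paragraph{The discrete problem}
Fix $k\ge d$. Let $V_h\subset H_0^1(\Omega)^d$ consist of the continuous fields
that are piecewise polynomial of degree at most $k$ on the barycentric (Alfeld)
split of $\T_L$. For constants $\alpha,\nu\ge0$ with $\alpha+\nu>0$ and for
$0\le\tau\in L^\infty(\Omega)$, define
\[
 a(u,v)=\alpha(u,v)+2\nu(\varepsilon(u),\varepsilon(v))+(\tau\dv u,\dv v).
\]
The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $d$, $k$,
and $\varrho$. Set
\[
 \norm v_a^2=a(v,v),\qquad
 \norm v_\circ^2=\alpha\norm v^2+\nu\norm{\nabla v}^2,\qquad
 \beta_\ell=\alpha h_\ell^2+\nu,\qquad n_\ell=L-\ell+1 .
\]
Note that $\beta_{\ell+1}\le\beta_\ell\le4\beta_{\ell+1}$. On $H_0^1(\Omega)^d$
we have $2\norm{\varepsilon(v)}^2=\norm{\nabla v}^2+\norm{\dv v}^2$ and
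$\norm{\dv v}\le\norm{\nabla v}$. Thus $\norm v_a^2$ is within a factor two of
$\norm v_\circ^2+\int_\Omega\tau(\dv v)^2$.

For $T\in\T_L$, let $\mathcal Q(T)$ be the space of discontinuous piecewise
polynomials of degree at most $k-1$ on the split of $T$. We use the local
stability theorem of Guzm\'an and Neilan~\cite{gn}:
\begin{equation}
 \begin{gathered}
 \text{if $q\in\mathcal Q(T)$ has mean zero, then some $b\in V_h$ supported in $T$}\\
 \text{satisfies }\dv b=q\text{ and }\norm{\nabla b}\lesssim\norm q_T .
 \end{gathered}
 \label{eq:alfeld}
\end{equation}

\paragraph{Coarse spaces}
For $0\le\ell\le L$, let $S_\ell\subset H_0^1(\Omega)^d$ be the Lagrange space of
degree $d$ on the unsplit mesh $\T_\ell$, and put $S_{L+1}=V_h$. These spaces are
nested. Define
\[
 B_\ell=\{b\in S_{\ell+1}:b=0\text{ on all faces of }\T_\ell\},\qquad
 \B_\ell=B_\ell+\cdots+B_L,\qquad \B_{L+1}=\{0\}.
\]
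Let $I-H_\ell$ be the $a$-orthogonal projector onto $\B_\ell$, and set
$V_\ell=H_\ell S_\ell$, so that $V_{L+1}=V_h$. For $\ell\le L$, the map $H_\ell$
acts separately on each cell of $\T_\ell$ and does not change values on its
faces. It is injective on $S_\ell$, whose nodes all lie on faces. Minimizing
first over $\B_{\ell+1}$ and then over $B_\ell$ gives, for $s\in S_\ell$,
\begin{equation}
 H_\ell s=H_{\ell+1}(s+b),\qquad
 b=\operatorname*{argmin}_{b'\in B_\ell}\norm{H_{\ell+1}(s+b')}_a .
 \label{eq:transfer}
\end{equation}
Hence $V_0\subseteq\cdots\subseteq V_{L+1}$. In the nodal coordinates of
$S_\ell$, the inclusion is the usual prolongation followed by one small solve in
each coarse cell.

\paragraph{Relaxation}
On level $\ell$, $1\le\ell\le L+1$, we use the \emph{star patches} and
\emph{cell patches}
\[
 H_\ell\{s\in S_\ell:\supp s\subseteq\omega_z\},\qquad
 H_\ell\{b\in B_{\ell-1}:\supp b\subseteq K\}.
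\]
Here $z$ runs over the vertices of $\T_\ell$ and $K$ over $\T_{\ell-1}$. The
stars of level $L+1$ are those of $\T_L$. The cell problems are the ones already
solved in \eqref{eq:transfer}. Let $\mathcal S_\ell:V_\ell\to V_\ell$ be
$(d+2)^{-1}$ times the sum of the $a$-orthogonal projectors onto the patches.
Almost every point lies in the supports of at most $d+2$ patches, and the patches
span $V_\ell$. Hence $0\prec\mathcal S_\ell\preceq I$, where operator
inequalities refer to the inner product $a$.

\paragraph{The cycle}
Fix a number $\sigma\ge1$ of smoothing steps and put
$G_\ell=(I-\mathcal S_\ell)^\sigma$. With $P_\ell$ the $a$-orthogonal projector
onto $V_\ell$, the error operators of the symmetric W-cycle are
\begin{equation}
 E_0=0,\qquad
 E_\ell=G_\ell\bigl(I-P_{\ell-1}+E_{\ell-1}^2P_{\ell-1}\bigr)G_\ell .
 \label{eq:cycle}
\end{equation}
By \eqref{eq:transfer}, each coarse element matrix is obtained from those of the
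children by a Schur complement of bounded size. The matrix on level $\ell$ has
the sparsity of $S_\ell$, and all patches have bounded dimension. Let
$N=\dim V_h$. Level $\ell$ has $O(2^{-d(L-\ell)}N)$ unknowns and is visited
$2^{L+1-\ell}$ times. For fixed $\T_0$ and given fine element matrices, the setup
and each cycle therefore take $O(N)$ operations, whatever the weight.

\begin{theorem}[Uniform convergence for all weights]\label{thm:main}
There is a constant $C=C(d,k,\varrho)$ such that
\[
 0\preceq E_{L+1}\preceq(1-C^{-1})I
\]
for all $L\ge0$, all $\sigma\ge1$, all $\alpha,\nu\ge0$ with $\alpha+\nu>0$, and
all $0\le\tau\in L^\infty(\Omega)$. In particular, one cycle is a symmetric
positive definite preconditioner with condition number at most $C$.
\end{theorem}

\section{A sufficient condition for the W-cycle}\label{sec:sufficient}

For $v\in V_\ell$, let $\pnorm v_\ell^2$ be the minimum of
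$\sum_i\norm{v_i}_a^2$ over all decompositions of $v$ into the patches of level
$\ell$. The additive Schwarz identity~\cite{xz} reads
$a(\mathcal S_\ell^{-1}v,v)=(d+2)\pnorm v_\ell^2$. The next estimate is an
elementary consequence of the recursion \eqref{eq:cycle}, in the spirit
of~\cite{av,xz}. No novelty is claimed for it.

\begin{lemma}[Unrolled recursion]\label{lem:cycle}
If $u_\ell\in V_\ell$ for $0\le\ell\le L+1$ and $u=u_{L+1}$, then
\[
 a\bigl((I-E_{L+1})^{-1}u,u\bigr)\lesssim
 \sum_{\ell=0}^L2^{-n_\ell}
 \bigl(\norm{u_\ell}_a^2+\pnorm{u_{\ell+1}-u_\ell}_{\ell+1}^2\bigr).
\]
\end{lemma}

\begin{proof}
By induction, $0\preceq E_\ell\preceq G_\ell^2\prec I$ for $\ell\ge1$. Put
$t_\ell=a((I-E_\ell)^{-1}u_\ell,u_\ell)$, $G=G_{\ell+1}$, and $X=I-G^2$. Then
$I-E_{\ell+1}=X+G(I-E_\ell^2)P_\ell G$. Write $u_{\ell+1}=x+Gu_\ell$ and test
with $(I-E_{\ell+1})^{-1}u_{\ell+1}$. The Cauchy--Schwarz inequality gives
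\[
 t_{\ell+1}\le a(X^{-1}x,x)+a\bigl((I-E_\ell^2)^{-1}u_\ell,u_\ell\bigr).
\]
Now $x=(u_{\ell+1}-u_\ell)+(I-G)u_\ell$, while $X\succeq\mathcal S_{\ell+1}$ and
$X\succeq(I-G)^2$. Moreover
$2(I-E_\ell^2)^{-1}=(I-E_\ell)^{-1}+(I+E_\ell)^{-1}$. Therefore
\[
 t_{\ell+1}\le\tfrac12t_\ell
 +2(d+2)\pnorm{u_{\ell+1}-u_\ell}_{\ell+1}^2+\tfrac52\norm{u_\ell}_a^2 .
\]
Iterate this inequality, starting from $t_0=\norm{u_0}_a^2$.
\end{proof}

Our squared estimates may thus lose powers of $n_\ell$, and also a fixed factor
smaller than two per level. They may not depend on $\tau$.

\section{Why the subspaces must depend on the weight}\label{sec:necessary}

Partition $\Omega$ into $m\ge3$ nonempty unions $\Omega_j$ of cells of $\T_L$,
and let $\tau=\tau_j$ on $\Omega_j$. For $J\subseteq\{1,\ldots,m\}$, let $\N_J$
consist of the $v\in V_h$ with $\dv v=0$ on every $\Omega_j$, $j\in J$. Let
$W_1,\ldots,W_s$ be fixed subspaces that span $V_h$. We use the following result
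of~\cite[Section~5]{bha}: if the exact additive preconditioner for these
subspaces has bounded condition number over all
$(\tau_1,\ldots,\tau_m)\in[0,\infty)^m$, then
\begin{equation}
 \N_J=\sum_i(W_i\cap\N_J)\qquad\text{for every nonempty }J.
 \label{eq:kernel}
\end{equation}

\begin{theorem}[Cost of fixed correction spaces]\label{thm:fixed}
Assume \eqref{eq:kernel}. For each pair $j\ne j'$, some $W_i$ contains a field
whose divergence vanishes outside $\Omega_j\cup\Omega_{j'}$ and has nonzero
integral over both regions. Consequently
\[
 \sum_i(\dim W_i)^2\ge\frac{m(m-1)}2 .
\]
\end{theorem}

\begin{proof}
Let $J$ be the complement of $\{j,j'\}$. Join a cell of $\Omega_j$ to a cell of
$\Omega_{j'}$ by a chain of cells, and add face bubbles that carry unit flux
along the chain. By \eqref{eq:alfeld}, the divergence in the intermediate cells
can be removed. This gives $v\in\N_J$ with $\int_{\Omega_j}\dv v\ne0$. By
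\eqref{eq:kernel}, some element of some $W_i\cap\N_J$ has the same property. Its
vector of regional divergence integrals has sum zero, and is therefore a nonzero
multiple of $e_j-e_{j'}\in\R^m$.

The pairs obtained from one $W_i$ are the edges of a graph on $m$ vertices. If
its components have $p_1+1,p_2+1,\ldots$ vertices, the corresponding vectors
$e_j-e_{j'}$ span a space of dimension $\sum_cp_c\le\dim W_i$. The graph thus has
at most $\sum_cp_c(p_c+1)/2\le(\dim W_i)^2$ edges. Sum over $i$.
\end{proof}

\begin{example}[Three strips]
In the three-strip test of~\cite{bha}, no star overlaps both outer strips. The
proof above, with $\{j,j'\}=\{1,3\}$, shows that \eqref{eq:kernel} fails for
$J=\{2\}$. This is the deficiency detected numerically there. It persists under
refinement, and under any enlargement of the patches that does not connect the
outer strips.
\end{example}

With one weight per cell, $m$ is proportional to $N$. Fixed correction spaces
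with dense local solvers then require at least order $N^2$ work. The spaces
$V_\ell$ avoid this bound because $H_\ell$ depends on $\tau$.

\section{The energy of a coarse field}\label{sec:energy}

Write $\Phi_K(v)=\int_K\dv v$ for the net flux out of a cell $K$. Let $\pi_\ell$
be the $L^2$ projector onto the piecewise constants on $\T_\ell$.

\subsection{Resistances on the refinement tree}

For $T\in\T_L$, define
\[
 R_T=\min\Bigl\{\int_T(\beta_L+\tau)q^2:\ q\in\mathcal Q(T),\ \int_Tq=1\Bigr\},
\]
and let $q_T$ be the minimizer, extended by zero. For $Q\in\T_j$ with $j<L$ and
children $Q'$, set
\begin{equation}
 r_Q=\frac{\beta_j}{|Q|},\qquad
 R_Q=r_Q+\Bigl(\sum_{Q'}R_{Q'}^{-1}\Bigr)^{-1}.
 \label{eq:resistance}
\end{equation}
The \emph{unit current} from a cell $K$ is the family of numbers $\gamma_Q>0$,
indexed by $K$ and its descendants, such that $\gamma_K=1$ and each $\gamma_Q$ is
divided among the children $Q'$ in proportion to $R_{Q'}^{-1}$.

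\begin{lemma}[Tree identities]\label{lem:tree}
Let $K\in\T_\ell$ and $\ell\le j\le L$.
\begin{enumerate}
 \item[(a)] $R_K\ge\beta_\ell/|K|$. If $\ell\ge1$, the parent $\widehat K$
 satisfies $R_{\widehat K}\le2R_K$.
 \item[(b)] For the unit current from $K$ and every $T\in\T_j$ contained in $K$,
 \begin{equation}
  \sum_{T\subsetneq Q\subseteq K}r_Q\gamma_Q+R_T\gamma_T=R_K .
  \label{eq:voltage}
 \end{equation}
 Furthermore, with both sums restricted to cells contained in $K$,
 \begin{equation}
  \sum_{i=\ell}^{j-1}\sum_{Q\in\T_i}r_Q\gamma_Q^2
  +\sum_{T\in\T_j}R_T\gamma_T^2=R_K .
  \label{eq:power}
 \end{equation}
 \item[(c)] Every $v\in V_h$ satisfies
 \begin{equation}
  \sum_{Q\in\T_\ell}R_Q\Phi_Q(v)^2
  \le n_\ell\beta_\ell\norm{\dv v}^2+\int_\Omega\tau(\dv v)^2 .
  \label{eq:thomson}
 \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) follows from \eqref{eq:resistance} if $\ell<L$ and from
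the Cauchy--Schwarz inequality if $\ell=L$. For the second, use
$R_{\widehat K}\le r_{\widehat K}+R_K$ and
$r_{\widehat K}\le4\beta_\ell/(2^d|K|)\le R_K$.

Each child $Q'$ of $Q$ satisfies $R_Q\gamma_Q=r_Q\gamma_Q+R_{Q'}\gamma_{Q'}$.
Telescoping gives \eqref{eq:voltage}. Multiplying by $\gamma_T$ and summing over
$T$ gives \eqref{eq:power}.

Since $\Phi_Q=\sum_{Q'}\Phi_{Q'}$, the Cauchy--Schwarz inequality gives
\[
 R_Q\Phi_Q(v)^2\le\beta_i\norm{\dv v}_Q^2+\sum_{Q'}R_{Q'}\Phi_{Q'}(v)^2
 \qquad(Q\in\T_i,\ i<L).
\]
On the last level, $R_T\Phi_T(v)^2\le\int_T(\beta_L+\tau)(\dv v)^2$ by
definition. Summing over the tree proves (c).
\end{proof}

\subsection{Redistributing flux inside a cell}

A field in $B_\ell$ can correct the mean divergence on the children of a cell,
but it creates new oscillation that must be removed on finer levels. The next
lemma bounds this oscillation. Set
\begin{equation}
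 \eta^2=\begin{cases}5/16,&d=2,\\ 9/10,&d=3,\end{cases}
 \qquad \theta^2=1+\eta^2<2 .
 \label{eq:theta}
\end{equation}

\begin{lemma}[One-step lifting]\label{lem:lift}
Let $\ell<L$, and let $f$ be piecewise constant on $\T_{\ell+1}$ with
$\pi_\ell f=0$. There is $b\in B_\ell$ with
\[
 \pi_{\ell+1}\dv b=f,\qquad \norm{\dv b-f}\le\eta\norm f,\qquad
 \norm{\nabla b}\lesssim\norm f .
\]
\end{lemma}

\begin{proof}
Under an affine map $x=M\hat x+x_0$, the substitution $b(x)=M\hat b(\hat x)$
preserves the divergence. It suffices to give a linear construction on one
reference cell; the gradient bound then follows by scaling. Means and variances
below refer to normalized volume on a child. We must match the means and bound
the sum of the variances of $\dv b$ by $\eta^2$ times the sum of the squared
values of $f$.

\emph{Two dimensions.} Let $p_1,p_2,p_3$ be the values of $f$ on the corner
children. On the $i$th interior edge, take the quadratic edge bubble times the
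vector joining the two opposite vertices. A multiple of this field has divergence
$\frac32p_i(1-\lambda)$ on the corner child and $-\frac32p_i(1-\lambda)$ on the
central child. In each child, $\lambda$ is the barycentric coordinate opposite
the edge. The sum of the three fields has the required means. On a triangle, the
variance of $\sum_ic_i\lambda_i$ is
$\frac1{12}\sum_ic_i^2-\frac1{36}(\sum_ic_i)^2$. The corner variances therefore
sum to $\frac18\sum_ip_i^2$, and the central variance is at most
$\frac3{16}\sum_ip_i^2$.

\emph{Three dimensions.} Take the tetrahedron with vertices
$(\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2)$, $\epsilon_i=\pm1$. Its central
octahedron is $|x|+|y|+|z|\le1$, and we may assume that the diagonal joins
$\pm e_3$. The four maps
$(x,y,z)\mapsto(\epsilon_1x,\epsilon_2y,\epsilon_1\epsilon_2z)$ form a group. The
eight children are the images of
\[
 K_{\rm c}=\operatorname{conv}\{e_1,e_2,e_3,(1,1,1)\},\qquad
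 K_{\rm i}=\operatorname{conv}\{e_1,e_2,e_3,-e_3\}.
\]
Functions belonging to different characters
$\chi\in\{1,\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2\}$ of the group are
$L^2$-orthogonal. We treat one character at a time and construct $b$ so that
$\dv b$ belongs to the same character. Let $f=p$ on $K_{\rm c}$ and $f=q$ on
$K_{\rm i}$. If $\chi=1$, then $q=-p$.

Put $t=|x|+|y|$. On $K_{\rm i}$, the variable $t$ has density $6t(1-t)$. Given
$t$, the variables $x$ and $z$ are independent and uniform on $(0,t)$ and
$(t-1,1-t)$. This gives the following values.
\[
 \begin{array}{lcccc}
 \toprule
 \text{function on }K_{\rm i}&2(1-t)&5t(1-t)&5tz&5xz\\
 \midrule
 \text{mean}&1&1&0&0\\
 \text{variance}&1/5&1/14&5/14&5/42\\
 \bottomrule
 \end{array}
\]
The first two functions are uncorrelated by the symmetry $t\mapsto1-t$. They are
uncorrelated with the last two, which are odd in $z$.

Start with $-10p\,\lambda_1\lambda_2\lambda_3\,(1,1,2)$ on
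$K_{\rm c}\cup K_{\rm i}$, where $\lambda_j$ is the barycentric coordinate of
$e_j$ in each child. Extend it by the rule $b(gX)=\chi(g)\,g\,b(X)$ for $g$ in
the group. Its divergence is $10p(\lambda_1+\lambda_2)\lambda_3$ on $K_{\rm c}$
and
\[
 -10p(\lambda_1+\lambda_2)\lambda_3=-5pt(1-t)-5ptz\qquad\text{on }K_{\rm i}.
\]
Thus on $K_{\rm c}$ the mean is $p$ and the variance is $\frac37p^2$.

Let $\psi=(1-t)^2-z^2$ on the octahedron and $\psi=0$ elsewhere. This function is
continuous, piecewise quadratic, and zero on the boundary of the tetrahedron. Add
the piecewise cubic field in the second column below. The last column is the sum
of the variances on $K_{\rm c}$ and $K_{\rm i}$.
\[
 \begin{array}{llll}
 \toprule
 \chi&\text{added field}&\dv b\text{ on }K_{\rm i}&\text{variances}\\
 \midrule
 1&0&-5pt(1-t)-5ptz&\frac67p^2\\[3pt]
 \epsilon_1\epsilon_2&-\frac52(p+q)\,\psi\,(ye_1+xe_2)&5qt(1-t)-5ptz
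   &\frac{11}{14}p^2+\frac1{14}q^2\\[3pt]
 \epsilon_1&-\psi\,\bigl((p+q)e_1+\frac52py\,e_3\bigr)
   &2(p+q)(1-t)-5pt(1-t)-5pxz&\frac{13}{21}p^2+\frac15(p+q)^2\\
 \bottomrule
 \end{array}
\]
The case $\chi=\epsilon_2$ follows by exchanging $x$ and $y$. In every row the
mean on $K_{\rm i}$ is $q$, and the last entry is at most
$\frac9{10}(p^2+q^2)$. For the third row, use $(p+q)^2\le\frac43p^2+4q^2$ and
$\frac{13}{21}+\frac4{15}=\frac{31}{35}$.
\end{proof}

For $s\in S_\ell$ with $\ell\le L$, define the comparison norm
\[
 [s]_\ell^2=\norm s_\circ^2+\sum_{K\in\T_\ell}R_K\Phi_K(s)^2 .
\]

\begin{proposition}[Coarse energy]\label{prop:extension}
Every $s\in S_\ell$, $\ell\le L$, satisfies
$\norm{H_\ell s}_a\lesssim\theta^{n_\ell}[s]_\ell$.
\end{proposition}

\begin{proof}
It suffices to find one $v\in s+\B_\ell$ with this bound. On each $K\in\T_\ell$,
prescribe the divergence
\[
 q=\Phi_K(s)\sum_{T\in\T_L,\ T\subseteq K}\gamma_Tq_T ,
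\]
using the unit current from $K$. By \eqref{eq:power},
\begin{equation}
 \sum_{j=\ell}^{L-1}\beta_j\norm{\pi_jq}^2+\int_\Omega(\beta_L+\tau)q^2
 =\sum_{K\in\T_\ell}R_K\Phi_K(s)^2\le[s]_\ell^2 .
 \label{eq:target}
\end{equation}
In particular, $\beta_j^{1/2}\norm{\pi_jq}\le[s]_\ell$ for $\ell\le j\le L$.

We construct $v_j\in S_j$ such that $\delta_j=\dv v_j-\pi_jq$ satisfies
$\pi_j\delta_j=0$. Start from $v_\ell=s$. For $j<L$, apply Lemma~\ref{lem:lift}
to
\[
 f_j=(\pi_{j+1}-\pi_j)q-\pi_{j+1}\delta_j ,
\]
obtain $b_j\in B_j$, and set $v_{j+1}=v_j+b_j$. Then
$\delta_{j+1}=(I-\pi_{j+1})\delta_j+(\dv b_j-f_j)$. Hence
$\pi_{j+1}\delta_{j+1}=0$, and orthogonality gives
\[
 \norm{\delta_{j+1}}
 \le\norm{(I-\pi_{j+1})\delta_j}+\eta\norm{\pi_{j+1}\delta_j}
     +\eta\norm{\pi_{j+1}q}
 \le\theta\norm{\delta_j}+\norm{\pi_{j+1}q}.
\]
The inverse inequality gives
$\beta_\ell^{1/2}\norm{\delta_\ell}\lesssim\norm s_\circ$. Since $\beta_j$ is
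nonincreasing and $\theta>1$, it follows that
$\beta_j^{1/2}\norm{\delta_j}\lesssim\theta^{j-\ell}[s]_\ell$.

Finally, \eqref{eq:alfeld} provides $b_L\in B_L$ with divergence
$f_L=(I-\pi_L)q-\delta_L$. For $\ell\le j\le L$, the Poincar\'e inequality on the
cells of $\T_j$ yields
\[
 \norm{b_j}_\circ\lesssim\beta_j^{1/2}\norm{\nabla b_j}
 \lesssim\beta_j^{1/2}\norm{f_j}\lesssim\theta^{j-\ell}[s]_\ell .
\]
Thus $v=s+\sum_{j=\ell}^Lb_j$ satisfies
$\norm v_\circ\lesssim\theta^{n_\ell}[s]_\ell$. Its divergence is exactly $q$, so
\eqref{eq:target} bounds its penalty energy.
\end{proof}

\section{Where the divergence must be sent}\label{sec:flows}

We now approximate a fine field on every level, with control of the comparison
norms. Let $\RT_\ell$ be the lowest-order Raviart--Thomas space on $\T_\ell$ with
zero normal trace. Let $\Pi_\ell v\in\RT_\ell$ have the same flux as $v$ through
every face of $\T_\ell$. Let $\Gamma_\ell v\in S_\ell$ be the combination of
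normal face bubbles of degree $d$ with these fluxes. Scaling and the trace
inequality give
\begin{equation}
 \norm{\Gamma_\ell v}\lesssim\norm{\Pi_\ell v},\qquad
 \norm{\Pi_\ell v}\lesssim\norm v+h_\ell\norm{\nabla v},
 \label{eq:bubbles}
\end{equation}
the second for $v\in H_0^1(\Omega)^d$.

Let $\ell_*$ be the least $\ell\le L$ with $\alpha h_\ell^2\le\nu$, and let
$\ell_*=L$ if there is none. Using the inverse inequality in the latter case, we
obtain, for $u\in V_h$,
\begin{equation}
 \beta_\ell\norm{\nabla u}^2\lesssim\norm u_a^2\quad(\ell_*\le\ell\le L),
 \qquad\quad
 \beta_\ell\le2\alpha h_\ell^2\quad(\ell<\ell_*).
 \label{eq:regimes}
\end{equation}
On the levels $\ell\ge\ell_*$ we can keep the face fluxes of $u$. On coarser
levels the mass term dominates, and those fluxes may be too large. We then
collect the divergence with hat functions and assign it to cells of least
resistance.

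\subsection{Two flux estimates}

For a vertex $z$ of $\T_\ell$, let $\varphi_z$ be its piecewise linear hat
function. Let $K_z$ be a cell of $\T_\ell$ in $\omega_z$ with the least
resistance.

\begin{lemma}[Capacity bound]\label{lem:capacity}
Let $\ell<\ell_*$, let $z$ be a vertex of $\T_\ell$, and let
$y\in\RT_{\ell_*}$. Then
\[
 R_{K_z}\Bigl(\int_\Omega\varphi_z\dv y\Bigr)^2\lesssim
 n_\ell\,\alpha\norm y_{\omega_z}^2
 +\sum_{T\in\T_{\ell_*},\ T\subseteq\omega_z}R_T\Phi_T(y)^2 .
\]
\end{lemma}

\begin{proof}
All cells in this proof lie in $\omega_z$. We write $Q$ for cells of the levels
$\ell,\ldots,\ell_*-1$ and $T$ for cells of level $\ell_*$. Inside each
$K\in\T_\ell$, use the unit current from $K$ to define
$c_Q=r_Q\gamma_Q/R_K$ and $c_T=R_T\gamma_T/R_K$. By \eqref{eq:voltage} and
\eqref{eq:power},
\begin{equation}
 c_T+\sum_{Q\supset T}c_Q=1,\qquad
 \sum_Q\frac{c_Q^2}{r_Q}+\sum_T\frac{c_T^2}{R_T}
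 =\sum_KR_K^{-1}\lesssim R_{K_z}^{-1}.
 \label{eq:potential}
\end{equation}
For $Q\in\T_j$, let $\chi_Q=\max\{0,1-h_j^{-1}\operatorname{dist}(\cdot,Q)\}$, and
put $\phi=\min\{1,\sum_Qc_Q\chi_Q\}$. Then $0\le1-\phi\le c_T$ on $T$. The
supports of the $\chi_Q$ on one level have bounded overlap, and
$h_j^{-2}|Q|\le2\alpha/r_Q$ by \eqref{eq:regimes}. The Cauchy--Schwarz inequality
over the levels therefore gives
\[
 \norm{\nabla(\varphi_z\phi)}^2
 \lesssim\norm{\nabla\phi}^2+h_\ell^{-2}\norm\phi^2
 \lesssim n_\ell\,\alpha\sum_Q\frac{c_Q^2}{r_Q}.
\]
Split $\varphi_z=\varphi_z\phi+\varphi_z(1-\phi)$ and integrate the first part by
parts. Since $\dv y$ is constant on each $T$,
\[
 \Bigl|\int_\Omega\varphi_z\dv y\Bigr|
 \le\norm y_{\omega_z}\norm{\nabla(\varphi_z\phi)}+\sum_Tc_T|\Phi_T(y)| .
\]
Apply the Cauchy--Schwarz inequality to the last sum and use
\eqref{eq:potential}.
\end{proof}

\begin{lemma}[Face fluxes; cf.~\cite{wtw}]\label{lem:face}
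If $\ell<\ell_*$ and $y\in\RT_{\ell_*}$, then
$\norm{\Pi_\ell y}\lesssim n_\ell^{1/2}\norm y+h_\ell\norm{\dv y}$.
\end{lemma}

\begin{proof}
Let $K\in\T_\ell$ have barycentric coordinates $\lambda_0,\ldots,\lambda_d$, and
let $F$ be the face $\lambda_0=0$. Put $\rho=\min_{i\ge1}\lambda_i$,
$\delta=2^{\ell-\ell_*}$, and $\chi=\rho/(\rho+\lambda_0+\delta)$. The function
$\chi$ vanishes on the other faces, so
\[
 \int_Fy\cdot\mathbf n
 =\int_K(y\cdot\nabla\chi+\chi\dv y)+\int_F(1-\chi)\,y\cdot\mathbf n .
\]
Direct integration gives
\[
 \norm{\nabla\chi}_K^2
 \lesssim h_\ell^{-2}\sum_{i\ge1}\int_K(\lambda_i+\lambda_0+\delta)^{-2}
 \lesssim n_\ell h_\ell^{d-2},\qquad
 \norm{1-\chi}_F^2=\int_F\frac{\delta^2}{(\rho+\delta)^2}
 \lesssim\delta h_\ell^{d-1}.
\]
The inverse trace inequality on $\T_{\ell_*}$ gives
$\norm{y\cdot\mathbf n}_F^2\lesssim(\delta h_\ell)^{-1}\norm y_K^2$. Hence
\[
 h_\ell^{2-d}\Bigl(\int_Fy\cdot\mathbf n\Bigr)^2
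 \lesssim n_\ell\norm y_K^2+h_\ell^2\norm{\dv y}_K^2 .
\]
The sum of the left-hand sides over all faces is equivalent to
$\norm{\Pi_\ell y}^2$.
\end{proof}

\subsection{The coarse approximations}

\begin{proposition}[Multilevel approximation]\label{prop:fields}
Let $u\in V_h$ and $s_{L+1}=u$. For $0\le\ell\le L$, there are $s_\ell\in S_\ell$
and fields $g_{\ell,z}\in S_\ell$, supported in the stars $\omega_z$ of
$\T_\ell$, with the following properties. The field
\[
 w_\ell=s_{\ell+1}-s_\ell-\sum_zg_{\ell,z}
\]
has zero flux through every face of $\T_\ell$, and
\begin{equation}
 [s_\ell]_\ell^2+\sum_z[g_{\ell,z}]_\ell^2
 +\beta_\ell h_\ell^{-2}\norm{w_\ell}^2\lesssim n_\ell^4\norm u_a^2 .
 \label{eq:fields}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the levels $\ell\ge\ell_*$.}
The Scott--Zhang interpolant $Z_\ell u\in S_\ell$ satisfies
$\norm{u-Z_\ell u}+h_\ell\norm{\nabla Z_\ell u}\lesssim h_\ell\norm{\nabla u}$
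\cite{sz}. Set $g_{\ell,z}=0$ and
$s_\ell=Z_\ell u+\Gamma_\ell(u-Z_\ell u)$. This field has the same fluxes as $u$
through the faces of $\T_\ell$. By \eqref{eq:bubbles} and the inverse inequality,
it satisfies the same estimate as $Z_\ell u$. Now \eqref{eq:regimes} and
\eqref{eq:thomson} give \eqref{eq:fields}, with $n_\ell$ in place of $n_\ell^4$.
If $\ell_*=0$, the proof is complete.

\emph{Step 2: sources on the coarser levels.}
Put $y_{\ell_*}=\Pi_{\ell_*}u$. By \eqref{eq:bubbles} and \eqref{eq:regimes},
$\alpha\norm{y_{\ell_*}}^2\lesssim\norm u_a^2$. For $\ell\le\ell_*$ we define an
index set $X_\ell$ of points, and for each $x\in X_\ell$ a cell $K_x\in\T_\ell$
containing $x$ and a number $\mu_x$. Index sets of different levels are regarded
as disjoint.
\begin{itemize}
 \item $X_{\ell_*}$ consists of the barycenters $x$ of the cells $K_x$ of
 $\T_{\ell_*}$, and $\mu_x=\Phi_{K_x}(u)$.
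 \item For $\ell<\ell_*$, $X_\ell$ consists of the vertices $z$ of $\T_\ell$,
 with $K_z$ as above and $\mu_z=\int_\Omega\varphi_z\dv y_{\ell_*}$.
\end{itemize}
Step 1 and Lemma~\ref{lem:capacity} give
\begin{equation}
 \sum_{x\in X_\ell}R_{K_x}\mu_x^2\lesssim n_\ell\norm u_a^2
 \qquad(\ell\le\ell_*).
 \label{eq:sources}
\end{equation}
For $z\in X_\ell$ with $\ell<\ell_*$, we also have
\begin{equation}
 \mu_z=\sum_{x\in X_{\ell+1}}\varphi_z(x)\mu_x .
 \label{eq:refine}
\end{equation}
If $\ell+1=\ell_*$, this is the midpoint rule. Otherwise it follows from
$\varphi_z=\sum_x\varphi_z(x)\varphi_x$.

\emph{Step 3: transport within stars.}
Let $z\in X_\ell$ and $x\in X_{\ell+1}$ satisfy $\varphi_z(x)>0$. The parent
$\widehat K_x$ contains $x$ and therefore lies in $\omega_z$. By the choice of
$K_z$ and Lemma~\ref{lem:tree}(a),
\begin{equation}
 \alpha h_\ell^{2-d}\lesssim R_{K_z}\le R_{\widehat K_x}\le2R_{K_x}.
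 \label{eq:downhill}
\end{equation}
Let $p_{xz}\in\RT_\ell$ carry unit flux from $\widehat K_x$ to $K_z$ along a
simple path of cells in $\omega_z$. It is zero if these cells coincide. Define
\[
 f_{\ell,z}=\sum_{x\in X_{\ell+1}}\varphi_z(x)\mu_x\,p_{xz},\qquad
 f_\ell=\sum_zf_{\ell,z},\qquad
 y_\ell=\Pi_\ell y_{\ell+1}-f_\ell .
\]
Since $\sum_z\varphi_z=1$, downward induction using \eqref{eq:refine} shows that
\[
 \Phi_K(y_\ell)=\sum_{x\in X_\ell:\ K_x=K}\mu_x\qquad(K\in\T_\ell).
\]
This sum has at most $d+1$ terms. Hence \eqref{eq:sources} gives
\begin{equation}
 \alpha h_\ell^2\norm{\dv y_\ell}^2
 \le\sum_{K\in\T_\ell}R_K\Phi_K(y_\ell)^2\lesssim n_\ell\norm u_a^2
 \qquad(\ell\le\ell_*).
 \label{eq:divy}
\end{equation}
Each $z$ is linked to boundedly many $x$, each $x$ is linked to at most $d+1$
vertices $z$, and $\norm{p_{xz}}^2\lesssim h_\ell^{2-d}$. Therefore
\eqref{eq:downhill} and \eqref{eq:sources} give
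\begin{equation}
 \sum_z\Bigl(\alpha\norm{f_{\ell,z}}^2
   +\sum_{K\in\T_\ell}R_K\Phi_K(f_{\ell,z})^2\Bigr)
 \lesssim\sum_{x\in X_{\ell+1}}R_{K_x}\mu_x^2\lesssim n_\ell\norm u_a^2 .
 \label{eq:transport}
\end{equation}

\emph{Step 4: the norm of $y_\ell$.}
For $j<\ell_*$, route flux between the children of each cell of $\T_j$ to obtain
$\zeta_j\in\RT_{j+1}$ with
\[
 \Pi_j\zeta_j=0,\qquad \dv\zeta_j=(I-\pi_j)\dv y_{j+1},\qquad
 \norm{\zeta_j}\lesssim h_j\norm{\dv y_{j+1}}.
\]
The fields $f_j+\zeta_j$ and $y_{j+1}-y_j$ have the same divergence and the same
fluxes through the faces of $\T_j$. For $\ell<\ell_*$, the field
\[
 Y=y_{\ell_*}-\sum_{j=\ell}^{\ell_*-1}(f_j+\zeta_j)\in\RT_{\ell_*}
\]
thus satisfies $\dv Y=\dv y_\ell$ and $\Pi_\ell Y=y_\ell$. By \eqref{eq:divy},
\eqref{eq:transport}, and the triangle inequality,
$\alpha^{1/2}\norm Y\lesssim n_\ell^{3/2}\norm u_a$. Lemma~\ref{lem:face} and
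\eqref{eq:divy} now give
\begin{equation}
 \alpha^{1/2}\norm{y_\ell}\lesssim n_\ell^2\norm u_a .
 \label{eq:normy}
\end{equation}

\emph{Step 5: return to the Lagrange spaces.}
For $\ell<\ell_*$, set $s_\ell=\Gamma_\ell y_\ell$ and
$g_{\ell,z}=\Gamma_\ell f_{\ell,z}$. The field $s_{\ell+1}$ has the same face
fluxes as $y_{\ell+1}$, also when $\ell+1=\ell_*$. Thus $\Pi_\ell w_\ell=0$. By
\eqref{eq:regimes}, $\beta_\ell h_\ell^{-2}\le2\alpha$, and so
$\norm s_\circ^2\lesssim\alpha\norm s^2$ on $S_\ell$. The bounds for $s_\ell$ and
$g_{\ell,z}$ in \eqref{eq:fields} follow from \eqref{eq:bubbles} and
\eqref{eq:divy}--\eqref{eq:normy}. The bound for $w_\ell$ follows from these, the
bound for $s_{\ell+1}$, and the triangle inequality.
\end{proof}

\section{The uniform bound}\label{sec:proof}

It remains to distribute the fields $w_\ell$ among the patches. Because their
coarse face fluxes vanish, this can be done without global potentials.

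\begin{lemma}[Local splitting]\label{lem:split}
Let $0\le\ell\le L$, and let $w\in S_{\ell+1}$ have zero flux through every face
of $\T_\ell$. There are $w^z\in S_{\ell+1}$, supported in the stars of level
$\ell+1$, such that $w-\sum_zw^z\in B_\ell$ and
\[
 \sum_z\norm{H_{\ell+1}w^z}_a^2
 \lesssim\theta^{2n_\ell}\beta_\ell h_\ell^{-2}\norm w^2 .
\]
If $\ell<L$ and $w$ has zero flux through every face of $\T_{\ell+1}$, one may
take $w=\sum_zw^z$.
\end{lemma}

\begin{proof}
Let $\ell<L$. For an interior $(d-2)$-simplex $e$ of $\T_{\ell+1}$, the
\emph{loop} around $e$ is the combination of face bubbles that carries unit flux
cyclically through the faces containing $e$. It has zero net flux out of every
cell and is supported in the star of a vertex of $e$.

Let $F$ be an interior face of $\T_\ell$, and let $e$ be the common
$(d-2)$-simplex of two adjacent subfaces of $F$. The loop around $e$ crosses
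these two subfaces in opposite directions and crosses no other part of a coarse
face. The fluxes of $w$ through the subfaces of $F$ sum to zero, so they can be
matched by such loops. Subtract these loops for every $F$. Then subtract bubbles
on the fine faces inside the coarse cells, which belong to $B_\ell$, to remove the
remaining fluxes. The remainder $w'$ satisfies $\Gamma_{\ell+1}w'=0$.

Expand $w'=\sum_iw'_i$ in the nodal basis. Then
$w'=\sum_i(I-\Gamma_{\ell+1})w'_i$, and each term has zero face fluxes. If node
$i$ lies in the relative interior of a simplex of $\T_{\ell+1}$, the $i$th term is
supported in the star of any vertex of that simplex. Grouping the loops and these
terms by vertex gives fields $w^z$ with zero net flux out of every cell of
$\T_{\ell+1}$. By scaling, $\sum_z\norm{w^z}^2\lesssim\norm w^2$. Since
$[w^z]_{\ell+1}^2=\norm{w^z}_\circ^2\lesssim\beta_\ell h_\ell^{-2}\norm{w^z}^2$,
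Proposition~\ref{prop:extension} gives the estimate. If all fine face fluxes of
$w$ vanish, then $w'=w$.

For $\ell=L$ we already have $\Gamma_Lw=0$. Apply the nodal argument with the
basis of $V_h$, the simplices of $\T_L$, and $\Gamma_L$. By \eqref{eq:alfeld},
adding an element of $B_L$ supported in the same star makes each $w^z$
divergence-free and increases $\norm{\nabla w^z}$ by at most a constant factor.
The penalty energies then vanish, and the estimate follows by scaling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u\in V_h$ and take the fields of Proposition~\ref{prop:fields}. Put
$g_{L+1,z}=0$ and
\[
 u_\ell=H_\ell\Bigl(s_\ell+\sum_zg_{\ell,z}\Bigr)\in V_\ell,\qquad
 M_\ell=\theta^{2n_\ell}n_\ell^4\norm u_a^2 .
\]
Then $u_{L+1}=u$. For $0\le\ell\le L$, Propositions~\ref{prop:extension}
and~\ref{prop:fields} and the bounded overlap of the stars give
\begin{equation}
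 \norm{u_\ell}_a^2+\norm{H_{\ell+1}s_{\ell+1}}_a^2
 +\sum_z\norm{H_{\ell+1}g_{\ell+1,z}}_a^2\lesssim M_\ell .
 \label{eq:pieces}
\end{equation}
By \eqref{eq:transfer} and Lemma~\ref{lem:split}, there is $b\in B_\ell$ with
\[
 H_{\ell+1}s_{\ell+1}-u_\ell=\sum_zH_{\ell+1}w_\ell^z+H_{\ell+1}b,\qquad
 \sum_z\norm{H_{\ell+1}w_\ell^z}_a^2\lesssim M_\ell .
\]
The triangle inequality, bounded overlap, and \eqref{eq:pieces} imply
$\norm{H_{\ell+1}b}_a^2\lesssim M_\ell$. The restrictions of $H_{\ell+1}b$ to the
cells of $\T_\ell$ are mutually $a$-orthogonal and belong to the cell patches.
Therefore
\[
 u_{\ell+1}-u_\ell=\sum_zH_{\ell+1}(g_{\ell+1,z}+w_\ell^z)+H_{\ell+1}b
\]
satisfies $\pnorm{u_{\ell+1}-u_\ell}_{\ell+1}^2\lesssim M_\ell$. By
Lemma~\ref{lem:cycle} and \eqref{eq:theta},
\[
 a\bigl((I-E_{L+1})^{-1}u,u\bigr)
 \lesssim\sum_{n\ge1}n^4\Bigl(\frac{\theta^2}2\Bigr)^n\norm u_a^2
 \lesssim\norm u_a^2 .
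\]
Hence $I-E_{L+1}\succeq C^{-1}I$. The inequality $E_{L+1}\succeq0$ was noted in
the proof of Lemma~\ref{lem:cycle}.
\end{proof}

For the planar problem without mass term, which is the setting of the
Scott--Vogelius experiments in~\cite{bha}, the stars alone suffice.

\begin{corollary}[Star relaxation]\label{cor:stars}
If $d=2$ and $\alpha=0$, Theorem~\ref{thm:main} remains true when the cell
patches are omitted.
\end{corollary}

\begin{proof}
On level $L+1$, each cell patch is contained in a star patch. Let $\ell<L$ and
$v=H_{\ell+1}b$, where $b\in B_\ell$ is supported in $K\in\T_\ell$. The fields
$b$ and $v$ agree on the edges of $\T_{\ell+1}$. The trace and Poincar\'e
inequalities and \eqref{eq:thomson} therefore give
\[
 \nu h_\ell^{-2}\norm b^2+\sum_{K'}R_{K'}\Phi_{K'}(b)^2
 \lesssim n_\ell\norm v_a^2 ,
\]
where $K'$ runs over the children of $K$. Let $K''$ be a child of least
resistance. For each other child $K'$, let $p_{K'}$ be the combination of
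interior edge bubbles that carries the flux $\Phi_{K'}(b)$ from $K'$ to $K''$. It
is supported in the star of a common vertex of these two children, and
$[p_{K'}]_{\ell+1}^2+\nu h_\ell^{-2}\norm{p_{K'}}^2\lesssim R_{K'}\Phi_{K'}(b)^2$.

The field $b-\sum_{K'}p_{K'}$ has zero net flux out of every child. The adjacency
graph of the children is a tree, so all its edge fluxes vanish.
Proposition~\ref{prop:extension} and the last statement of Lemma~\ref{lem:split}
now split $v$ into star patches with total energy
$\lesssim\theta^{2n_\ell}n_\ell\norm v_a^2$. The series in the proof of
Theorem~\ref{thm:main} becomes $\sum_nn^5(\theta^4/2)^n$. It converges because
$\theta^4=(21/16)^2<2$.
\end{proof}

\begin{corollary}[Weighted $H(\mathrm{div})$]\label{cor:rt}
Let $\nu=0$. Let $V_h$ be a Raviart--Thomas space of fixed order on $\T_L$ with
zero normal trace, let $S_\ell=\RT_\ell$ for $\ell\le L$, and define $B_\ell$ by
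the vanishing of normal components on the faces of $\T_\ell$. Then
Theorem~\ref{thm:main} holds for all $\alpha>0$ and all
$0\le\tau\in L^\infty(\Omega)$, with $C$ depending only on $d$, $\varrho$, and the
order.
\end{corollary}

\begin{proof}
Now $\norm v_\circ^2=\alpha\norm v^2$ and $\ell_*=L$. Take $\mathcal Q(T)$ to be
the divergence of the local space, $\Gamma_\ell=\Pi_\ell$, and $s_L=\Pi_Lu$. The
liftings in \eqref{eq:alfeld} and Lemma~\ref{lem:lift} exist with exactly the
prescribed divergence, and scaling gives $\norm b\lesssim h_\ell\norm{\dv b}$ for
the chosen $b\in B_\ell$. This is all that Proposition~\ref{prop:extension} and
Lemma~\ref{lem:split} need from the gradient bounds. The other uses of gradients
are replaced by the scaling estimates $\norm{\Pi_Lu}\lesssim\norm u$ on $V_h$ and
$h_\ell\norm{\dv s}\lesssim\norm s$ on $S_{\ell+1}$. In Lemma~\ref{lem:split}, use
the standard face and interior basis in place of the nodal basis. All other steps
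are unchanged.
\end{proof}

In two dimensions, rotating the fields gives the same statement for N\'ed\'elec
elements and the form
$\alpha(u,v)+(\tau\operatorname{curl}u,\operatorname{curl}v)$.

\section{Conclusion}\label{sec:conclusion}

The grad-div coefficient in \eqref{eq:pde} needs no structural hypothesis for
multigrid to converge uniformly. Cellwise energy minimization and Galerkin coarse
matrices retain the least cost of producing a net flux in each cell, and this is
enough for a W-cycle of linear cost. The bound is the same for two regions, for
one weight per cell, and for weights that no mesh resolves. An additive method
with fixed correction spaces needs quadratically many local matrix entries to be
robust even on a single mesh.

\paragraph{Limitations and future work}
The cycle analyzed here uses damped additive relaxation and Galerkin coarse
matrices, so the theorem does not cover the exact implementation tested
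in~\cite{bha}. The proof is in exact arithmetic and gives no useful numerical
value for $C$, and we report no experiments. It does not give a uniform V-cycle
bound. The coefficients $\alpha$ and $\nu$ are constant, the boundary conditions
are essential, and the refinement is uniform. Removing the cell patches beyond
Corollary~\ref{cor:stars} and treating locally refined meshes remain open.

\end{document}
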